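# Rank Aggregation under Adversarial Corruptions with Random Weights: From One Quarter to One Third

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agarwal, Agarwal, Khanna and Patil showed that Bradley–Terry–Luce weights on an Erdős–Rényi comparison graph stop being identifiable once an adversary may alter a quarter of each item's comparisons. We ask whether a quarter is still the limit when the weights are random.

Suppose that the log-weights are i.i.d. from a known density with finite variance, that the average degree grows faster than $\log n$, and that truthful labels are exact. We show that the corruption threshold for vanishing error lies between $1/4$ and $1/3$. It equals $1/3$ if the characteristic function of the density has no real zero. For unimodal densities we determine it exactly: the possible values are $1/3,\,3/10,\,2/7,\,5/18,\dots$ and $1/4$. Given the characteristic function, a polynomial-time algorithm succeeds at every rate below the threshold. For $N(0,\sigma^2)$ log-weights and corruption rate $1/4<\gamma<1/3$, the optimal sup-norm error is $(2\pi\gamma\sigma+o(1))/\sqrt{\log n}$, and the algorithm attains it.

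## 1. Introduction

Rankings of products, players and search results are built from pairwise comparisons, and those who are ranked have reasons to tamper with the data. Agarwal, Agarwal, Khanna and Patil [1] studied this problem in the Bradley–Terry–Luce (BTL) model. Their adversary may alter a fraction $\gamma$ of the comparisons of every item. On Erdős–Rényi graphs, they found a sharp threshold for identifiability at $\gamma=1/4$. Above it, the adversary can create a second explanation of the data in which half of the weights have been rescaled.

Rating systems usually treat the items as a sample from a population, often with Gaussian log-weights. A convincing forgery must then look like a sample from the same population.

> Is $1/4$ still the limit when the weights are drawn from a known distribution?

### Our Contribution

We keep the adversary of [1]. We assume i.i.d. log-weights with a known density $\rho$ of finite variance, and average degree $\omega(\log n)$. The statements below are for exact truthful labels. Section 8 discusses sampled labels.

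- **An exact condition.** The limiting error is governed by the ways in which $\rho$ can be cut into a few large pieces and reassembled by translations (Theorem 1).
- **A sharp threshold.** For unimodal $\rho$, the threshold is read off the zeros of the characteristic function (Theorem 2). It is $1/3$ when the weights are uniform on $[1,b]$, and $1/4$ when their logarithms are uniform.
- **An efficient algorithm.** Below the threshold, vanishing error is achievable in polynomial time (Theorem 3).
- **A new phase.** For $1/4<\gamma<1/3$ we find the optimal error, including its constant, for log-normal, log-logistic and Gamma weights (Theorems 3 and 4).

## 2. The Model

### 2.1 BTL with Random Weights

Item $u\in[n]$ has weight $w_u$ and *score* $\theta_u=\log w_u$. It beats $v$ with probability $w_u/(w_u+w_v)$. The scores are i.i.d. with a fixed density $\rho$, whose variance is $\sigma^2<\infty$ and whose mean we may take to be zero. Write
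$$\hat\rho(t)=\mathbb E\,e^{it\theta_1},\qquad \varphi_x(t)=\frac1n\sum_u e^{itx_u},\qquad x^\circ=x-\bar x\mathbf 1,$$
where $\bar x$ is the mean of $x\in\mathbb R^n$. The *error* of an estimate $\hat\theta$ is $\|\hat\theta-\theta^\circ\|_\infty$. Vanishing error implies vanishing $\ell_1$ error in the normalized weights.

### 2.2 Adversarial Contamination

Nature draws $G^*\sim G_{n,p}$ independently of $\theta$. Throughout, $d=np$ satisfies $d/\log n\to\infty$. We record the probability label of an edge by its log-odds $y_{uv}=-y_{vu}$. Truthful labels have *accuracy* $\eta$ if $|y_{uv}-(\theta_u-\theta_v)|\le\eta$ on every edge. The data are *perfect* if truthful labels are exact.

The adversary sees everything. It adds, deletes and relabels edges, altering at most $\gamma\deg_{G^*}(u)$ pairs at each $u$. The learner receives the resulting graph $G=([n],E)$. An edge of $G$ is *good* if it is an unaltered edge of $G^*$, and *bad* otherwise.

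The rate $\gamma$ is fixed, and implicit constants may depend on $\gamma$ and $\rho$. The learner knows $p,\gamma,\eta,\sigma$, and running times assume that it can evaluate $\hat\rho$. In upper bounds we take $\eta\ge n^{-2}$, so that labels may be rounded. Perfect data are treated as the case $\eta=n^{-2}$.

**Definition.** The threshold $\gamma^*(\rho)$ is the supremum of the rates at which some estimator, given perfect data, has error $o(1)$ with probability $1-o(1)$ (w.h.p.) against every adversary.

### 2.3 Existing Methods

The algorithm of [1] tolerates $\gamma=O(\log d/\log n)$, and their lower bound stops every guarantee that holds for all weights at $1/4$. Least absolute deviations cannot exploit the population either, since its success does not depend on the true scores [2]. Other work on robust ranking considers dishonest voters [3], or adversaries who only change which pairs are compared [4, 5]. We know of no earlier result in which the distribution of the weights moves the per-item corruption threshold.

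The closest mathematical precedent comes from discrepancy theory. Liu, Sah and Sawhney [6] observed that a parity obstruction prevents a $\pm1$ walk from preserving the Gaussian. They used alternating series to build a $0,\pm1$ walk that does preserve it. Lemma 4 extends their obstruction and their series to unequal steps and all unimodal densities. Our logarithmic rates have the same Fourier origin as those in deconvolution [7].

Our algorithm uses subspace enumeration [8], a local-to-global correlation argument [9], and local majority correction [10]. Enumeration followed by correction is also used in list decoding of expander codes [11].

## 3. A Challenging Example

Let the scores be uniform on $[-1,1]$. Define $\theta'$ by adding $1$ to each negative score and subtracting $1$ from each positive score. This exchanges the top and bottom halves of the ranking, yet $\theta'$ is again an i.i.d. uniform sample.

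The two vectors disagree only on comparisons between the halves. The adversary relabels half of those comparisons, which costs about $1/4$ per item. The data then favor neither vector.

For Gaussian scores this fails. Suppose half of the population moves up by $c/2$ and the other half moves down by $c/2$. Then $e^{2\pi i\theta_u/c}$ changes sign for *every* item, however the halves are chosen. So the characteristic function changes sign at $2\pi/c$, whereas the Gaussian one is positive everywhere. To hide a shift of fixed size, the adversary needs a third group of items, and three groups cost $1/3$.

## 4. Exact Condition for Identifiability

An *$\alpha$-rearrangement* of $\rho$ is a pair $(X,X')$, each with law $\rho$, whose shift $Y=X-X'$ takes finitely many values, each with probability at least $\alpha$. Necessarily $\mathbb EY=0$. Let $D(\alpha)$ be the supremum of $\|Y\|_\infty$ over all $\alpha$-rearrangements. It is nonincreasing in $\alpha$, and it is finite because $\mathbb EY^2\le4\sigma^2$.

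**Theorem 1 (Rearrangement Condition).** *Let $\gamma<1/2$, and let the data be perfect.*

*(a) Some estimator has error at most $\frac12D(1-2\gamma)+o(1)$ w.h.p. against every adversary.*

*(b) For every $\alpha\in(1-2\gamma,1]$ and $\epsilon>0$, there is an adversary against which every estimator has error at least $\frac12D(\alpha)-\epsilon$ with probability at least $\frac12-o(1)$.*

### 4.1 Rearrangements Give Attacks

Part (b) is the case $\nu=\rho$ of the following lemma.

**Lemma 1.** *Fix $\gamma<1/2$ and $\alpha>1-2\gamma$. Let $X,X'$, which may depend on $n$, both have law $\nu$, where $\mathrm{TV}(\nu^{\otimes n},\rho^{\otimes n})\to0$. Suppose $Y=X-X'$ has mean zero and takes finitely many values, each with probability at least $\alpha$. Then some adversary forces every estimator to have error at least $(\frac12-o(1))\|Y\|_\infty$ with probability at least $\frac12-o(1)$.*

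*Proof.* Replacing the score distribution by $\nu$ changes probabilities by $o(1)$, so assume the scores have law $\nu$. Consider this experiment.

1. Draw i.i.d. copies $(X_u,X'_u)$, and draw $G^*$.
2. Label each edge by $X_u-X_v$ or by $X'_u-X'_v$, using independent fair coins.
3. Toss one more fair coin to decide whether $\theta=(X_u)_u$ or $\theta=(X'_u)_u$.

The pair $(\theta,G^*)$ has the correct law. Given this pair, the adversary samples the labels from their conditional law in the experiment. It does nothing if they would exceed its budget.

W.h.p., every value of $Y$ is taken by at least $(\alpha-o(1))n$ items. An edge can be altered only if $Y_u\ne Y_v$, and it is then altered with probability $1/2$. Given the pairs and the last coin, the number of altered edges at a vertex is therefore binomial with mean at most $(1-\alpha+o(1))d/2$. Since $(1-\alpha)/2<\gamma$, Chernoff and union bounds show that all budgets are respected w.h.p.

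By Chebyshev's inequality, the average of the $Y_u$ is $o(\|Y\|_\infty)$ w.h.p. So the two possible values of $\theta^\circ$ are at distance at least $(1-o(1))\|Y\|_\infty$. Any estimate is at least half that far from one of them, and the last coin is independent of the pairs and the data. ∎

### 4.2 Every Ambiguity Is a Rearrangement

Let $A^*$ be the adjacency matrix of $G^*$ and $J$ the all-ones matrix. Set
$$\delta=\max\{(\log n/d)^{1/3},\,1/\log n\},\qquad \tau=\eta\log^2n,\qquad \xi=\eta\log^3n.$$
By the Chernoff and matrix Bernstein inequalities, w.h.p. the degrees of $G^*$ are $d\pm O(\sqrt{d\log n})$ and $\|A^*-pJ\|=O(\sqrt{d\log n})$. We therefore assume that all degrees lie in $(1\pm\delta/2)d$ and that $\|A^*-pJ\|\le\delta d/2$.

Any matrix $A$ with $\|A-pJ\|\le\delta d$ satisfies, for all vertex sets $S,S'$ and all $\beta>0$,
$$\big|\mathbf 1_S^\top A\mathbf 1_{S'}-p|S||S'|\big|\le\delta d\sqrt{|S||S'|},\tag{1}$$
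$$\#\{u:\ |(A\mathbf 1_S)_u-p|S||>\beta d\}\le\delta^2|S|/\beta^2.\tag{2}$$

For $x\in\mathbb R^n$, let $Z_x$ be the set of edges of $G$ with $|x_u-x_v-y_{uv}|\le\tau$. Call $x$ *plausible* if both of the following hold.

- Every vertex has at most $(\gamma+\delta)d$ edges in $E\setminus Z_x$.
- Some symmetric $W\in[0,1]^{n\times n}$ with $\|W-pJ\|\le\delta d$ satisfies $\sum_{v:\,uv\in Z_x}W_{uv}\ge(1-\gamma-\delta)d$ for every $u$.

**Lemma 2.** *Let $\gamma<1/2$, and let $x,x'$ be plausible. Then $[n]$ splits into blocks of size at least $(1-2\gamma-3\delta)n$, on each of which $x-x'$ varies by $O(\xi)$.*

*Proof.* Let $W$ be the witness for $x$, and put $H=Z_x\cap Z_{x'}$ and $a=1-2\gamma-2\delta$. The edges of $H$ at each vertex have $W$-weight at least $ad$. Let $N$ consist of a set $S$ together with its $H$-neighbors. By (1),
$$ad|S|\le p|S||N|+\delta d\sqrt{|S||N|}.$$
If $S$ is a component of $H$, then $N=S$ and so $|S|\ge(a-\delta)n$. We take the components as the blocks.

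For large $n$, the same inequality gives $|N|\ge\min\{2|S|,an/2\}$ for every $S$. So every ball of radius $\lceil\log_2n\rceil$ in $H$ has at least $an/2$ vertices. At most $2/a$ such balls can be disjoint, so each component has diameter $O(\log n)$. Along each edge of $H$, the vector $x-x'$ changes by at most $2\tau$. ∎

The *fit test* with range $T$ and tolerance $\kappa(\cdot)$ requires
$$\frac1n\sum_u x_u^2\le4\sigma^2\qquad\text{and}\qquad|\varphi_x(t)-\hat\rho(t)|\le\kappa(t)\quad\text{for }0\le t\le T.$$
A centered vector is *accepted* if it is plausible and passes this test.

**Lemma 3.** *Let $\xi\to0$ and $1\le T=o(\sqrt n)$. W.h.p., every centered $x$ with $\|x-\theta^\circ\|_\infty\le\tau/3$ is plausible, has mean square at most $3\sigma^2$, and satisfies*
$$|\varphi_x(t)-\hat\rho(t)|\le O\big(\sqrt{\log n/n}\big)+T\tau+T|\bar\theta|\,|\hat\rho(t)|\qquad(0\le t\le T).$$

*Proof.* Every good edge lies in $Z_x$, so $x$ is plausible with witness $A^*$. The mean-square bound follows from the law of large numbers.

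W.h.p. both $\varphi_\theta$ and $\hat\rho$ are $2\sigma$-Lipschitz. Hoeffding's inequality on a grid of spacing $1/n$ then gives $|\varphi_\theta-\hat\rho|=O(\sqrt{\log n/n})$ on $[0,T]$. Finally, $\varphi_{\theta^\circ}(t)=e^{-it\bar\theta}\varphi_\theta(t)$ and $|\varphi_x-\varphi_{\theta^\circ}|\le T\tau$. ∎

Our estimator outputs the coordinatewise midrange of a set of accepted vectors. If this set contains a vector within $\tau/3$ of $\theta^\circ$, then
$$\text{error}\le\tfrac12\,(\ell_\infty\text{-diameter of the set})+\tau.\tag{3}$$

*Proof of Theorem 1(a).* We use only that $\xi\to0$. Apply the *coarse test*, with $T=\min\{\log n,\xi^{-1/3}\}$ and $\kappa=1/T$, and take the set of all accepted vectors. Since $\bar\theta=O_P(n^{-1/2})$, the bound in Lemma 3 is $o(\kappa)$. Hence all centered vectors within $\tau/3$ of $\theta^\circ$ are accepted w.h.p.

It remains to bound the diameter. Take any sequence of inputs with $n\to\infty$, and accepted vectors $x,x'$ with $\|x-x'\|_\infty\to\ell\in[0,\infty]$. Lemma 2 gives boundedly many blocks. The values of $x-x'$ on them are bounded, because its mean square is at most $16\sigma^2$. The empirical laws of the pairs $(x_u,x'_u)$ are tight.

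Pass to a subsequence on which these laws, the block proportions and the block values all converge. Both limiting marginals have characteristic function $\hat\rho$. The limit is therefore a $(1-2\gamma)$-rearrangement with $\|Y\|_\infty=\ell$. So the diameter is at most $D(1-2\gamma)+o(1)$, uniformly over inputs, and (3) applies. ∎

## 5. Sharp Threshold Condition

For an integer $q\ge2$, call $\rho$ *$q$-balanced* if there is $t>0$ with
$$\hat\rho(mt)=0\quad\text{for every integer }m\text{ not divisible by }q.$$
Equivalently, the law of $\theta_1$ modulo $2\pi/t$ is invariant under rotation by $1/q$ of a turn. Let $Q=\sup(\{3\}\cup\{q:\rho\text{ is }q\text{-balanced}\})$, which may be infinite.

**Theorem 2 (Balance Condition).** *Every density of finite variance has $1/4\le\gamma^*(\rho)\le1/3$. If $\hat\rho$ has no real zero, then $\gamma^*(\rho)=1/3$. If $\rho$ is unimodal, then*
$$\gamma^*(\rho)=\begin{cases}\dfrac14&\text{if }\rho\text{ is 2-balanced},\\[2mm]\dfrac14+\dfrac1{4Q}&\text{otherwise.}\end{cases}$$
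*The values taken by unimodal densities are exactly $\frac14$ and $\frac14+\frac1{4q}$ for odd $q\ge3$.*

A mean-zero shift with two values equals $(1-s)c$ with probability $s$, and $-sc$ with probability $1-s$, for some $c>0$ and $0<s<1$. Call such a rearrangement a *$(c,s)$-swap*.

We build swaps from one identity. Suppose a density has the form $\nu(z)=F(z)-F(z-c)$, and put
$$\mu_+(z)=F(z)-F(z-sc),\qquad \mu_-(z)=F(z-sc)-F(z-c).\tag{4}$$
Then $\mu_++\mu_-=\nu$, and also $\mu_+(z-(1-s)c)+\mu_-(z+sc)=\nu(z)$. So if $\mu_\pm\ge0$, moving $\mu_+$ right by $(1-s)c$ and $\mu_-$ left by $sc$ preserves $\nu$.

**Lemma 4.** *If $\rho$ has a $(c,s)$-swap, then*
$$\hat\rho(2\pi m/c)\,(1-e^{-2\pi ims})=0\quad\text{for all }m\in\mathbb Z.\tag{5}$$
*For unimodal $\rho$, the converse holds.*

*Proof.* In a swap, $X\equiv X'-sc\pmod c$. Taking characteristic functions gives (5).

Conversely, (5) says that the periodization $P(z)=\sum_{j\in\mathbb Z}\rho(z+jc)$ satisfies $P(z)=P(z-sc)$ almost everywhere. Apply (4) with $F=\Lambda$, where $\Lambda(z)=\sum_{j\ge0}\rho(z-jc)$, so that $\nu=\rho$.

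For $z$ left of the mode, $\mu_\pm(z)\ge0$ term by term. For almost every $z$ right of the mode, the invariance of $P$ gives
$$\mu_+(z)=\sum_{j\ge1}\big[\rho(z+(j-s)c)-\rho(z+jc)\big],$$
$$\mu_-(z)=\sum_{j\ge0}\big[\rho(z+jc)-\rho(z+(j+1-s)c)\big].$$
Again every term is nonnegative. The move preserves the mean, so $\mu_+$ has mass $s$. ∎

**Lemma 5.** *If $\mathrm{TV}(\rho,\rho(\cdot+c))\le1/3$ for some $c>0$, then $D(1/3)\ge c$. In particular, $D(1/3)>0$ for every density.*

*Proof.* The function $\frac12\min\{\rho(z),\rho(z+c)\}$ has mass at least $1/3$. Scale it down to a function $\mu$ of mass exactly $1/3$. Then $\mu+\mu(\cdot-c)\le\rho$. Move $\mu$ right by $c$, move $\mu(\cdot-c)$ left by $c$, and leave the remaining third in place. The hypothesis holds for small $c$ because translation is continuous in $L^1$. ∎

*Proof of Theorem 2.* Let $\alpha^*=\sup\{\alpha:D(\alpha)>0\}$. By Theorem 1, $\gamma^*=(1-\alpha^*)/2$. By Lemma 5, $\alpha^*\ge1/3$. A rearrangement with $\alpha>1/3$ and nonzero shift must be a swap. Hence
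$$\alpha^*=\sup\Big(\{\tfrac13\}\cup\{\min(s,1-s):\rho\text{ has a }(c,s)\text{-swap for some }c\}\Big)\le\tfrac12.$$
If $\hat\rho$ has no real zero, then (5) fails at $m=1$, so $\alpha^*=1/3$.

Now let $\rho$ be unimodal, so that swaps are characterized by (5). For fixed $c$, the solutions $s\in\mathbb R/\mathbb Z$ of (5) form a closed subgroup. This is either the whole circle or a finite cyclic group. It contains $1/q$ exactly when $\rho$ is $q$-balanced with $t=2\pi/c$.

If one of these groups contains $1/2$, then $\alpha^*=1/2$. Otherwise each has odd order $q$, and its largest value of $\min(s,1-s)$ is $\frac12-\frac1{2q}$. Thus $\alpha^*=\frac12-\frac1{2Q}$, where $Q$ is odd or infinite. This proves the formula.

It remains to realize the values. A uniform density is 2-balanced. For odd $q\ge3$, let $\rho$ be the centered law of $N(0,q^2)+K$, where $K$ is independent and uniform on $\{0,\dots,q-1\}$. This density is unimodal, since
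$$(\log\rho)''(z)=-q^{-2}+q^{-4}\,\mathrm{Var}(K\mid\theta_1=z)<0.$$
The zeros of $\hat\rho$ are the points $2\pi k/q$ with $q\nmid k$, so $\rho$ is $q$-balanced. If it is $q'$-balanced at $t$, then $t$ is a zero and hence $qt$ is not. Therefore $q'\mid q$. So $\rho$ is not 2-balanced, and $Q=q$. ∎

**Takeaway: robustness depends on the population as well as the graph.** The transition is also abrupt. For Gaussian scores, Lemma 5 applies with $c=0.861\sigma$. At every $\gamma>1/3$, an adversary can therefore force error $0.43\sigma$ with probability at least $1/2-o(1)$.

## 6. Recovery Algorithm

**Idea.** Below $1/3$, a least-absolute-deviations fit may be wrong, but its error is nearly constant on a top third and on a bottom third of the items. We enumerate guesses for these two sets and repair the fit for each guess. The fit test then decides among the results.

**Proposition 6.** *Fix $\gamma<1/3$. For large $n$, under the bounds on $G^*$ in Section 4.2, a polynomial-time procedure lists $O(n^2)$ centered vectors. One of them is within $O(\eta\log n)$ of $\theta^\circ$ in $\ell_\infty$.*

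We prove this in five steps. Put $\varepsilon=(1/3-\gamma)/2$, so that each vertex has at most $(1/3-\varepsilon)d$ altered pairs. Write $e^*(S,S')=\mathbf 1_S^\top A^*\mathbf 1_{S'}$.

### Step 1: A Linear Program

Let $x^0$ minimize $\sum_{uv\in E}|x_u-x_v-y_{uv}|$. Define
$$r_{uv}=x^0_u-x^0_v-y_{uv},\qquad f=x^0-\theta,\qquad \Delta=\eta\lceil\log n/\log(1+\varepsilon)\rceil.$$
On good edges, $|r_{uv}-(f_u-f_v)|\le\eta$. Let $f^+=\max f$ and $f^-=\min f$, and put
$$U=\{f\ge f^+-\Delta\},\qquad B=\{f\le f^-+\Delta\}.$$

*Claim: $|U|,|B|\ge n/3$.*

Let $S=\{f\ge t\}$ be nonempty, and let $S'=\{f\ge t-\eta\}$. Good edges from $S$ to the complement of $S'$ have positive residual. Lowering $x^0$ slightly on $S$ cannot improve the objective, so these edges do not outnumber the other edges of $G$ leaving $S$. Accounting for the altered pairs gives
$$e^*(S,[n]\setminus S')-e^*(S,S'\setminus S)\le(\tfrac23-2\varepsilon)d|S|.$$
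Suppose $|S|<n/3$ and $|S'|\le(1+\varepsilon)|S|$. By the degree bound and (1), the left side is at least $(\frac23-\frac{2\varepsilon}3-4\delta)d|S|$, a contradiction. So each decrease of $t$ by $\eta$ multiplies $|S|$ by at least $1+\varepsilon$, until $|S|\ge n/3$. The argument for $B$ is symmetric, and the claim follows.

Put the centered version of $x^0$ on the list. It suffices if $f^+-f^-\le30\Delta$, so assume from now on that $f^+-f^->30\Delta$.

### Step 2: Restoring Expansion

For a symmetric $W\in[0,1]^{n\times n}$, let $m_W(u)=\sum_{v:\,uv\notin E}W_{uv}$. Thus $m_{A^*}(u)$ counts the deletions at $u$. Using a semidefinite program, find $W$ that minimizes, to within $\sqrt\delta$,
$$\frac1{dn}\sum_um_W(u)+\frac{\|W-pJ\|}{d\sqrt\delta}.$$
Comparison with $A^*$ gives $\|W-pJ\|\le\sqrt\delta\,d$.

Let $\Pi$ be the diagonal projection onto $\{u:m_W(u)>m_{A^*}(u)\}$, and set
$$W'=W+\tfrac12\big[\Pi(A^*-W)+(A^*-W)\Pi\big].$$
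Each entry of $W'$ is a convex combination of the corresponding entries of $W$ and $A^*$, so $W'$ is feasible. The matrix $W'-pJ$ is the symmetric part of $(I-\Pi)(W-pJ)+\Pi(A^*-pJ)$. Its norm is therefore at most $\|W-pJ\|+\delta d$. Also,
$$\sum_um_{W'}(u)=\sum_um_W(u)-\sum_u\big(m_W(u)-m_{A^*}(u)\big)_+.$$
Near-optimality of $W$ bounds the last sum by $2\sqrt\delta\,dn$.

Now apply Markov's inequality, and apply (2) to $W$ with $\sqrt\delta$ in place of $\delta$. All but $o(n)$ vertices $u$ satisfy
$$\sum_{v:\ uv\text{ not a good edge}}W_{uv}\le(\tfrac13-\varepsilon+o(1))d,\qquad (W\mathbf 1_{U\cup B})_u\ge(\tfrac23-o(1))d.\tag{6}$$

### Step 3: Enumeration

Fix a small constant $\zeta>0$.

*Claim: if $0\le M\le W$ entrywise, then $M$ has at most $16/\zeta^4$ singular values that are at least $\zeta d$.*

Suppose there are $k\ge1$ of them. Let $a_u,b_v\in\mathbb R^k$ be the rows of the matrices of corresponding left and right singular vectors, and let $K_{uv}=\langle a_u,b_v\rangle$. Then $\sum|a_u|^2=\sum|b_v|^2=\sum K_{uv}^2=k$, and
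$$\zeta dk\le\sum M_{uv}K_{uv}\le\sum W_{uv}|K_{uv}|.$$
By Cauchy–Schwarz, omitting zero rows,
$$(\zeta dk)^2\le\Big(\sum W_{uv}|a_u||b_v|\Big)\Big(\sum W_{uv}\frac{K_{uv}^2}{|a_u||b_v|}\Big).$$
The first factor is at most $\|W\|k\le2dk$. In the second, the fraction is the inner product of $a_u^{\otimes2}/|a_u|$ and $b_v^{\otimes2}/|b_v|$, and it is at most $|K_{uv}|$. So the second factor is at most
$$\|W-pJ\|k+p\sum|K_{uv}|\le d(\sqrt\delta\,k+\sqrt k).$$
Thus $\zeta^2\le2(\sqrt\delta+k^{-1/2})$, which proves the claim for large $n$.

Every vector $M\mathbf 1_S$ has norm at most $2d\sqrt n$. It lies within $\zeta d\sqrt n$ of the span of these $k$ left singular vectors. A net in that span gives a list of *constant size* that approximates every $M\mathbf 1_S$ to within $2\zeta d\sqrt n$ in $\ell_2$.

### Step 4: Rounding

By (1), $e^*(U,B)\ge d|U|/3-\delta dn>(1/3-\varepsilon)d|U|$. So some good edge joins $U$ to $B$. Trying the residual of every oriented edge, we may assume we have $c$ with $|c-(f^+-f^-)|\le3\Delta$.

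For $j\in\{-1,0,1\}$, let $M^j_{uv}=W_{uv}$ if $uv\in E$ and $|r_{uv}-jc|\le6\Delta$, and let $M^j_{uv}=0$ otherwise. Consider
$$h=M^0\mathbf 1_U+M^1\mathbf 1_B.$$
If $u\in U$, every good edge from $u$ to $U\cup B$ is counted in $h_u$. If $f_u<f^+-10\Delta$, no good edge is counted. For vertices satisfying (6), we get $h_u\ge(\frac13+\varepsilon-o(1))d$ in the first case and $h_u\le(\frac13-\varepsilon+o(1))d$ in the second.

By Step 3, one of constantly many guesses $\tilde h$ satisfies $\|\tilde h-h\|_2\le4\zeta d\sqrt n$. It differs from $h$ by more than $\varepsilon d/2$ on at most $64\zeta^2n/\varepsilon^2$ vertices. Put $\hat U=\{\tilde h>d/3\}$. Obtain $\hat B$ in the same way from $M^{-1}\mathbf 1_U+M^0\mathbf 1_B$.

Set $x^1=x^0$ on $\hat U\setminus\hat B$, and $x^1=x^0+c$ on $\hat B\setminus\hat U$. Leave it undefined elsewhere. If $\zeta$ is small enough in terms of $\varepsilon$, there is a set $R_1$ of size at most $\varepsilon n/4$ outside which:

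- $x^1$ is defined on all of $U\cup B$;
- wherever it is defined, $|x^1_u-\theta_u-f^+|\le13\Delta$.

### Step 5: Local Correction

Let $x^{k+1}_u$ be the median of the votes $x^k_v+y_{uv}$, over the neighbors $v$ in $G$ at which $x^k$ is defined. Set it to zero if there are no votes. For $k\ge2$, let
$$R_k=\{u:|x_u^k-\theta_u-f^+|>13\Delta+(k-1)\eta\}.$$
Call a vote *reliable* if it comes along a good edge from outside $R_k$. A vertex with a strict majority of reliable votes is not in $R_{k+1}$.

By (2), all but $o(n)$ vertices have, in $G^*$, at least $(\frac23-\frac\varepsilon2)d$ neighbors in $(U\cup B)\setminus R_1$ and at most $\varepsilon d/2$ neighbors in $R_1$. In the first round, they receive at least $(\frac13+\frac\varepsilon2)d$ reliable votes and at most $(\frac13-\frac\varepsilon2)d$ others. Hence $|R_2|=o(n)$.

In later rounds every neighbor votes. Any vertex with at most $\varepsilon d/2$ of its $G^*$-neighbors in $R_k$ has a reliable majority. So (2) gives
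$$|R_{k+1}|\le16\delta^2|R_k|/\varepsilon^2\le|R_k|/2.$$
After $\lceil\log_2n\rceil+1$ further rounds, the set is empty. Center the result and add it to the list. Doing this for every guess proves Proposition 6. ∎

**The algorithm** keeps the accepted vectors on this list and outputs their coordinatewise midrange.

Plausibility is a semidefinite feasibility problem, and the fit test compares Lipschitz functions. In each application below, the vector from Proposition 6 passes both with inverse-polynomial slack. An approximate solver and a polynomial-size grid therefore suffice to keep that vector while keeping only accepted ones.

## 7. Recovery Guarantees

**Theorem 3 (Efficient Recovery).** *Fix $\gamma<1/3$. Suppose truthful labels have accuracy $\eta\ge n^{-2}$, where $\xi=\eta\log^3n\to0$. The algorithm runs in polynomial time, and the following hold w.h.p. against every adversary.*

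*(a) If $\gamma<\gamma^*(\rho)$, then with the coarse test its error is $o(1)$.*

*(b) Suppose $1\le T=o(\sqrt n)$ and*
$$\sqrt{\log n/n}+T\xi=o\Big(\min_{0\le t\le T}|\hat\rho(t)|\Big).\tag{7}$$
*Then with range $T$ and tolerance $\kappa(t)=|\hat\rho(t)|/10$, its error is at most $(2\pi\gamma+o(1))/T$.*

*Proof.* In both cases, Proposition 6 and Lemma 3 give an accepted vector within $\tau/3$ of $\theta^\circ$. So (3) applies.

(a) Theorem 1(b), applied at a rate strictly between $\gamma$ and $\gamma^*$, shows that $D(1-2\gamma)=0$. The proof of Theorem 1(a) then bounds the diameter by $o(1)$.

(b) Let $x,x'$ be accepted. Lemma 2 gives at most two blocks. If there is one, then $\|x-x'\|_\infty=O(\xi)$, since both vectors are centered. If there are two, then
$$x-x'=c(\mathbf 1_S-s\mathbf 1)+O(\xi),$$
where $c\ge0$, $s=|S|/n$ and $\max(s,1-s)\le2\gamma+3\delta\le2/3$.

Suppose $c\ge2\pi/T$. At $t=2\pi/c$ we have $\varphi_x(t)=e^{-2\pi is}\varphi_{x'}(t)+O(T\xi)$. The fit test gives
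$$\sqrt3\,|\hat\rho(t)|\le|1-e^{-2\pi is}|\,|\hat\rho(t)|\le\tfrac15|\hat\rho(t)|+O(T\xi),$$
contradicting (7). Hence $c<2\pi/T$. Since $\xi=o(1/T)$, the diameter is at most $(4\pi\gamma+o(1))/T$. ∎

The constant $2\pi\gamma$ also appears in the lower bound.

**Theorem 4 (Undetectable Shifts).** *Let $\rho$ be log-concave and $1/4<\gamma<1/2$. Suppose $T\to\infty$ and $n\sum_{m\ge1}|\hat\rho(mT)|^2\to0$. For every $\epsilon>0$, some adversary forces every estimator to have error at least $(2\pi\gamma-\epsilon)/T$ with probability at least $\frac12-o(1)$, even with perfect data.*

*Proof.* Put $c=2\pi/T$, and define $P$ and $\Lambda$ as in Lemma 4. For large $n$, $P$ is positive and finite everywhere. Let $F=\Lambda/(cP)$. Then
$$\nu(z):=F(z)-F(z-c)=\frac{\rho(z)}{cP(z)}$$
is a probability density.

The function $F$ is nondecreasing. Indeed, for $z<z'$ and integers $k\ge0$, $j\ge1$, log-concavity gives
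$$\rho(z-kc)\,\rho(z'+jc)\le\rho(z'-kc)\,\rho(z+jc).$$
Summing over $k$ and $j$ gives $\Lambda(z)(P-\Lambda)(z')\le\Lambda(z')(P-\Lambda)(z)$, which is $F(z)\le F(z')$.

So the functions in (4) are nonnegative for every $s\in(0,1)$. Their masses are $s$ and $1-s$, because $\int(F(z)-F(z-a))\,dz$ is linear in $a$. Thus $\nu$ has a $(c,s)$-swap for every $s$.

By periodization and Parseval's identity,
$$\int(\sqrt\rho-\sqrt\nu)^2=\frac1c\int_0^c(\sqrt{cP}-1)^2\le\frac1c\int_0^c(cP-1)^2=\sum_{m\ne0}|\hat\rho(mT)|^2=o(1/n).$$
Squared Hellinger distance is subadditive over products, so $\mathrm{TV}(\nu^{\otimes n},\rho^{\otimes n})\to0$.

Fix $s\in(1/2,2\gamma)$ close enough to $2\gamma$. Apply Lemma 1 with $\alpha=1-s$ and $\|Y\|_\infty=2\pi s/T$. ∎

**Corollary (Optimal Errors).** *With perfect data, the thresholds and optimal errors are as follows.*

| Population | $\gamma^*$ | Optimal error for $1/4<\gamma<1/3$ |
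|---|---|---|
| $\log w\sim N(0,\sigma^2)$ | $1/3$ | $(2\pi\gamma\sigma+o(1))/\sqrt{\log n}$ |
| $\log w$ standard logistic | $1/3$ | $(4\pi^2\gamma+o(1))/\log n$ |
| $w\sim\mathrm{Gamma}(a)$, any fixed $a>0$ | $1/3$ | $(2\pi^2\gamma+o(1))/\log n$ |
| $w$ uniform on $[1,b]$, $b>1$ | $1/3$ | $n^{-1/2+o(1)}$ |
| $\log w$ uniform on an interval | $1/4$ | bounded away from $0$ |

*The algorithm attains the first four errors w.h.p. Each lower bound holds for every estimator with probability at least $\frac12-o(1)$.*

*Proof.* The first four score densities are log-concave. The moduli of their characteristic functions are
$$e^{-\sigma^2t^2/2},\qquad\frac{\pi t}{\sinh\pi t},\qquad\frac{|\Gamma(a+it)|}{\Gamma(a)},\qquad\frac{|b^{1+it}-1|}{(b-1)\sqrt{1+t^2}}.$$
None of these vanishes. As $t\to\infty$, the last three are $e^{-(\pi+o(1))t}$, $e^{-(\pi/2+o(1))t}$ and $\Theta(1/t)$.

For the first three rows, let $T_0$ be $\sqrt{\log n}/\sigma$, $\log n/(2\pi)$ and $\log n/\pi$ respectively. Apply Theorem 3(b) with $T=(1-\epsilon)T_0$ and Theorem 4 with $T=(1+\epsilon)T_0$. Then let $\epsilon\to0$ slowly.

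For the fourth row, use $T=\sqrt n/\log n$ and $T=\sqrt n\log n$. The last row follows from Theorem 2 and from Lemma 1 applied to the swap in Section 3. ∎

## 8. Remarks

**Sampled data.** Suppose each truthful label comes from $L$ independent comparisons, and all weight ratios are at most $b$. The multiplicative Chernoff bound gives $\eta=O(\sqrt{b\log n/L})$ w.h.p., once $L\gg b\log n$.

- If $\rho$ has bounded support, $L=\omega(\log^7n)$ gives vanishing error at every $\gamma<\gamma^*(\rho)$.
- For Gaussian scores, $b=n^{o(1)}$ w.h.p. With $L=n^\beta$, $0<\beta\le1$ and $\gamma<1/3$, Theorem 3(b) gives error at most $(2\pi\gamma\sigma+o(1))/\sqrt{\beta\log n}$.

We do not claim that the dependence on $L$ is optimal.

**The population need not always be known.** Suppose only that $\hat\rho(t)>0$ for all $t$, as for Gaussian, logistic or Laplace scores of any scale. Replace the fit test by three conditions: the mean square is at most $n$, and on $[0,T]$,
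$$|\arg\varphi_x(t)|\le\pi/6\qquad\text{and}\qquad|\varphi_x(t)|\ge T\xi\log n.$$
Find the largest power of two $T\le n$ at which a plausible vector on the list passes, and output that vector. For $\gamma<1/3$, the error is $O(1/T_n)$ w.h.p., for every $1\le T_n=o(\sqrt n)$ that satisfies (7) with $\xi\log n$ in place of $\xi$.

To see this, let $T'$ be the largest power of two not exceeding $T_n$. By Lemma 3, the vector from Proposition 6 passes at $T'$, and hence so does the output. Suppose these two vectors differed by a two-block shift with $c\ge2\pi/T'$. Their phases at $2\pi/c$ would then be at least $2\pi/3-o(1)$ apart, although both lie within $\pi/6$ of zero. So $c<2\pi/T'$.

With perfect data, this one algorithm attains the order of the Gaussian and logistic rates without knowing the family or its scale.

## 9. Conclusion

We studied the contamination model of [1] with i.i.d. scores from a known density of finite variance, on Erdős–Rényi graphs of degree $\omega(\log n)$. With perfect data:

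- For unimodal populations, the threshold is $1/4$ or $1/4+1/(4q)$ for an odd $q\ge3$. The zeros of the characteristic function decide which.
- Every rate below the threshold can be handled in polynomial time.
- Gaussian scores have three phases. They are exactly identifiable below $1/4$ [1]. Their optimal error is asymptotic to $2\pi\gamma\sigma/\sqrt{\log n}$ between $1/4$ and $1/3$. Above $1/3$, constant error is unavoidable.
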